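\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{A Power Law for Task-oriented Age of Information in Hidden Markov Scenes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Task-oriented Age of Information (TAoI) is the age of the newest delivered image that contains a target. It has been optimized for independent images, where an on-device classifier with fixed positive error probabilities improves it by at most a constant factor. We determine how small TAoI can be when targets persist across frames. The scene is a finite hidden Markov chain with positive transition and output probabilities, a target appears with probability $\alpha\le1/2$ per slot, and sending a frame takes $T$ slots. If sequences of classifier outputs can carry unbounded evidence for a target, the minimum TAoI is $T+T^s/\alpha$ up to model-dependent constants, where a R\'enyi divergence determines the exponent $s<1$. Otherwise it is $T^{1-o(1)}/\alpha$. The lower bounds hold even with unlimited buffering and advance knowledge of all outputs. For $s<1$, a threshold on the last $O(\log T)$ outputs is order-optimal, whereas deterministic rules based on the age and the current output cannot beat order $T/\alpha$. For two-state scenes with a non-arithmetic log-likelihood ratio, we find the exact leading constant as $T\to\infty$ and $\alpha T^{1-s}\to0$. For $N$ independent identical cameras with one-frame buffers on one channel, the law becomes $NT+(NT)^s/\alpha$.
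\end{abstract}

\begin{IEEEkeywords}
Task-oriented communication, age of information, hidden Markov model, R\'enyi divergence, transient detection.
\end{IEEEkeywords}

\section{Introduction}

A camera usually captures far more frames than its link can carry, and few of them matter to the receiver. Task-oriented communication addresses this by letting a small classifier on the device help decide what to send. The basic question is how much timeliness such an unreliable classifier can buy.

Several metrics make timeliness precise. The Age of Information (AoI) \cite{Kaul} ignores content. The metrics in \cite{Maatouk,Luo} measure how long a receiver has been wrong about a Markov source, and \cite{Shisher} selects buffered samples to reduce an age-dependent inference error. In \cite{Gan1}, Gan, Wang, Xu, and Chen introduced the Task-oriented Age of Information (TAoI), which drops only when a delivered image contains a target. They studied policies based on the age and the current pre-identification result, and added channel errors in \cite{Gan2}. Both works assume independent images. If an image is a target with probability $q$, its posterior probability is then at most a constant times $q$. With $T$ slots per transmission, TAoI is therefore of order $T/q$ at best, which is also its order without a classifier. Video is different, because a target stays in view for several frames.

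Short-lived signals are studied in sequential analysis. The Shiryaev--Roberts statistic \cite{Shiryaev,Roberts} and window-limited rules \cite{Lai} are classical, and exponentially weighted or transient versions appear in \cite{Poor,Premkumar}. In \cite{Tartakovsky}, a discounted CUSUM rule is analyzed under a maximin criterion for one change of geometric duration. In \cite{Ebrahimzadeh}, the shortest reliably detectable change is characterized. The gain from screening before verification is shown in \cite{You} to follow a power law when the scores are assumed to have Pareto tails. These works do not determine the age attainable with recurring targets, label feedback, and a channel that each transmission blocks.

In this paper, we determine it for finite hidden Markov scenes with positive transition and output probabilities, a class that allows correlated classifier errors. Let $\alpha$ be the onset probability of a target. When output sequences can carry unbounded evidence, we prove that the minimum TAoI is of order $T+T^s/\alpha$ with an explicit $s<1$ (Theorem~\ref{T:order}). Persistence thus raises the gain from the classifier to order $\min\{1/\alpha,T^{1-s}\}$. Buffering and look-ahead improve only the constant, while policies of the form used in \cite{Gan1,Gan2} remain at order $T/\alpha$ (Theorem~\ref{T:window}). For non-arithmetic two-state scenes with $T\to\infty$ and $\alpha T^{1-s}\to0$, we obtain the exact constant and show that our near-optimal policies use the channel a fraction of time close to $s$ (Theorem~\ref{T:exact}). Finally, we characterize the achievable ages of independent buffered cameras up to constants (Theorem~\ref{T:network}).

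Our policy thresholds a known type of statistic. The mechanism behind its power tail is that of Kesten and Goldie \cite{Kesten,Goldie}, and the potential function for the exact constant comes from Darling, Liggett, and Taylor \cite{DLT}. The contribution is the law for TAoI and its converse over all policies.

\section{System Overview}

\subsection{System Model}

We use the system of \cite{Gan1} with a different law for the images. One frame is captured in each slot $t=1,2,\dots$. The scene is a Markov chain $Z_t$ on a finite set $\mathcal Z_0\cup\mathcal Z_1$ of background and target states, with $Z_0\in\mathcal Z_0$. Frame $t$ has label $Y_t=\ind\{Z_t\in\mathcal Z_1\}$. An \emph{episode} is a maximal interval of target frames. The transition matrix is
\begin{equation}
\begin{pmatrix}(1-\alpha)Q_{00}&\alpha Q_{01}\\ Q_{10}&Q_{11}\end{pmatrix},\qquad 0<\alpha\le\tfrac12,
\end{equation}
where $Q_{00}$, $Q_{01}$, and $(Q_{10}\ Q_{11})$ are stochastic matrices with positive entries. The pre-classifier outputs $F_t$ lie in a finite alphabet. Given the scene they are independent, and $F_t=f$ with probability $e(f|Z_t)>0$.

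The four blocks and $e$ form the \emph{model}, which the policy knows along with $\alpha$. Positive constants $c,C$ may change from line to line. They depend on the model and on fixed auxiliary exponents, but never on $\alpha$ or $T$. We write $a\asymp b$ for $ca\le b\le Ca$.

The channel carries one frame at a time. A transmission started in slot $t$ is delivered at the start of slot $t+T$, and the receiver then learns the label of that frame.

\subsection{Task-oriented Age of Information}

Let $U_t$ be the capture slot of the newest target frame delivered by the start of slot $t$, with $U_t=0$ if there is none. The TAoI is
\begin{equation}
\Delta_t=t-U_t .
\end{equation}
This is the metric of \cite{Gan1} without an upper cap. Note that $\Delta_t\ge T$ for $t\ge T$.

\subsection{Optimization Problem}

We wish to minimize
\begin{equation}
J(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\Delta_t .
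\end{equation}
A \emph{round} runs from a slot in which the channel becomes free to the slot in which the next transmission starts. We consider three classes of policies.

\textbf{1) Causal policies $\Pi$} may send only the current frame. They use all outputs so far, the labels of delivered frames, and an independent random seed. The infimum of $J$ over $\Pi$ is $J^*$.

\textbf{2) Relaxed policies $\Pi^+$} also know the entire output sequence in advance and may send any frame already captured. Their infimum is $J^+\le J^*$.

\textbf{3) Window policies $\Pi_k\subset\Pi$} are deterministic and, as in \cite{Gan1}, see no outputs while the channel is busy. A decision may depend on the time, on anything observed before the current round, and on the last $k\ge1$ outputs of that round. Every rule that is a function of $(\Delta_t,F_t)$ lies in $\Pi_1$.

\section{Likelihood Formulation and Solution}

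\subsection{Likelihood Formulation}

Fix reference states $z_0\in\mathcal Z_0$ and $z_1\in\mathcal Z_1$. For an output word $w$, let $u(w)$ be the probability that the chain with matrix $Q_{00}$, started from $z_0$, emits $w$ in its next $|w|$ steps. Let $v(w)$ be the probability that the scene, started from $z_1$, stays in $\mathcal Z_1$ for the next $|w|$ steps and emits $w$. Both equal one for the empty word. Define the \emph{evidence} $\Lambda(w)=v(w)/u(w)$, and put
\begin{align}
\Phi_k(r)&=\sum_{|w|=k}u(w)\Lambda(w)^r,\\
\psi(r)&=\lim_{k\to\infty}\frac1k\ln\Phi_k(r),\qquad r\ge0 .
\end{align}
The exponents of the model are
\begin{equation}
\kappa=\sup\{r:\psi(r)\le0\},\quad \gamma=\kappa-1,\quad s=1-1/\kappa .
\end{equation}

In a \emph{two-state scene}, $\mathcal Z_0$ and $\mathcal Z_1$ are singletons with output laws $P_0$ and $P_1$, and a target persists with probability $\rho=Q_{11}$. When $\kappa<\infty$, the equation $\psi(\kappa)=0$ reads
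\begin{equation}\label{E:renyi}
s\,D_{1/(1-s)}(P_1\|P_0)=\ln(1/\rho),
\end{equation}
where $D_r(P_1\|P_0)=\frac1{r-1}\ln\sum_fP_1(f)^rP_0(f)^{1-r}$ is the R\'enyi divergence.

Let $F_I$ denote the output word on an interval $I$. Let $\G_t$ be generated by the seed and by the states and outputs up to slot $t$.

\begin{lem}\label{L:basic}
(a) We have $u(ww')\asymp u(w)u(w')$, $v(ww')\asymp v(w)v(w')$, and $\Phi_k(r)\asymp e^{k\psi(r)}$. Moreover, $\kappa>1$ and $\psi<0$ on $(0,\kappa)$. The exponent $\kappa$ is finite if and only if $\Lambda$ is unbounded, and then $\psi(\kappa)=0$.

(b) For $I=(t,t+k]$ and $|w|=k\ge1$,
\begin{align*}
\PP(Y=0\text{ on }I,\ F_I=w\mid\G_t)&\asymp(1-\alpha)^ku(w),\\
\PP(Y=1\text{ on }I,\ F_I=w\mid\G_t)&\asymp\alpha^{1-Y_t}v(w).
\end{align*}

(c) We have $\PP(Y_t=1)\le C\alpha$. Given $\G_{a-1}$, an episode of length greater than $j$ starts in slot $a$ with probability at most $C\alpha e^{j\psi(1)}$.
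\end{lem}
\begin{IEEEproof}
See Appendix~\ref{A:basic}.
\end{IEEEproof}

\subsection{Structural Analysis and Transmission Policy}

Assume $\kappa<\infty$ in Lemmas~\ref{L:words}--\ref{L:gate}. We first show that an episode produces evidence $x$ with probability of order $x^{-\gamma}$, while the background does so at a rate of at most order $x^{-\kappa}$.

Let $\Gamma(w)$ be the sum of $\Lambda(w'')$ over all factorizations $w=w'w''w'''$ with $w''$ nonempty. For $x>1$, let $\mathcal W_x$ be the prefix-free set of words $w$ with $\Lambda(w)\ge x$ whose proper prefixes all have evidence below $x$.

\begin{lem}\label{L:words}
(a) For all $x>0$, $\sum_{w:\Gamma(w)\ge x}v(w)\le Cx^{-\gamma}$.

(b) There is a constant $K_0$ such that, for $x\ge2$ and $\ell=\lceil K_0\ln x\rceil$, we have $e^{\ell\psi(1)}\le x^{-\kappa}$ and
\[
\sum_{w\in\mathcal W_x,\ |w|\le\ell}v(w)\ge cx^{-\gamma}.
\]
\end{lem}

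For a finite interval $I$, let $W(I)$ be the sum of $\Lambda(F_{I'})$ over all intervals $I'\subset[1,\infty)$ that meet $I$ and have $Y=0$ on $I'\setminus I$. Let $S_t^\circ$ be the sum of $\Lambda(F_{[a,t]})$ over all $1\le a\le t$ with $Y=0$ on $[a,t]$.

\begin{lem}\label{L:tails}
For all $x>0$ and $a,t\ge1$,
\begin{align}
&\PP(\text{an episode }I\text{ starts at }a,\ W(I)\ge x)\le C\alpha x^{-\gamma},\label{E:vis}\\
&\PP(S^\circ_t\ge x)\le Cx^{-\kappa}.\label{E:fa}
\end{align}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{A:tails} for Lemmas~\ref{L:words} and~\ref{L:tails}.
\end{IEEEproof}

The next lemma is the main converse. Episodes with large evidence are rare, and each transmission has only a small chance of finding any of the others.

\begin{lem}\label{L:converse}
Fix a policy in $\Pi^+$ and a window $(t-n,t]$ with $t\ge n$. Let $R$ be the number of transmissions started in the window. Let $H$ be the event that one of them carries a target frame captured in the window. For every $x\ge1$,
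\begin{equation}
\PP(H)\le C\alpha\,(1+x\,\E R+nx^{-\gamma}).
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{A:converse}.
\end{IEEEproof}

The matching policy is the \emph{evidence gate} of Algorithm~\ref{alg}. Numbering the slots of a round from one, it uses
\begin{equation}\label{E:S}
S_t=\sum_{k=1}^{\min\{t,\ell\}}\Lambda(F_{(t-k,t]}),\qquad \ell=\lceil K_0\ln x\rceil .
\end{equation}
For the analysis, let $S'_t$ be the part of this sum that comes from intervals containing a target frame. Then $S_t\le S_t^\circ+S_t'$.

\begin{algorithm}[t]
\caption{Evidence Gate with Threshold $x$ and Timeout $D$}\label{alg}
\begin{algorithmic}[1]
\LOOP
\STATE Start a round and discard all earlier outputs.
\STATE Compute $S_1,S_2,\dots$ until the first slot $\tau$ with $S_\tau\ge x$ or $\tau=D$.
\STATE Send frame $\tau$ and wait for its delivery.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

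\begin{lem}\label{L:gate}
Let $2\le x\le1/\alpha$. If $Y_0=0$, then for $n\ge1$ and $y>0$,
\begin{equation}\label{E:Sprime}
\PP\Big(\max_{t\le n}S'_t\ge y\Big)\le Cn\alpha y^{-\gamma}.
\end{equation}
From any initial state, a round selects a target frame with probability at least $c\alpha x^{-\gamma}\min\{D,x^\kappa\}$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{A:gate}.
\end{IEEEproof}

These lemmas give the scaling law.

\begin{thm}\label{T:order}
Suppose $\kappa<\infty$, and put $\Psi=T+T^s/\alpha$. For all $\alpha\in(0,1/2]$ and $T\ge1$,
\begin{equation}
J^*\asymp J^+\asymp T+T^s/\alpha .
\end{equation}
More precisely, the following hold for all $n\ge1$.

(a) Every policy in $\Pi^+$ has $\PP(\Delta_t<n)\le Cn/\Psi$ for $t\ge\max\{n,T\}$.

(b) The gate with $x=\max\{2,\min\{1/\alpha,T^{1/\kappa}\}\}$ and $D=T$ has $\PP(\Delta_t>n)\le Ce^{-cn/\Psi}$ for all $t$.

If instead $\kappa=\infty$, then $c_\epsilon T^{1-\epsilon}/\alpha\le J^+\le J^*\le CT/\alpha$ for every $\epsilon>0$.
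\end{thm}

Thus, when $\kappa<\infty$, a TAoI of order $T$ is attainable exactly when $\alpha$ is at least of order $T^{s-1}$. In that range, hidden relevance costs only a constant factor over ordinary AoI. The gain depends on remembering outputs.

\begin{thm}\label{T:window}
For every model and $k\ge1$, each $\pi\in\Pi_k$ satisfies $J(\pi)\ge T/(C^k\alpha)$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{A:order} for Theorems~\ref{T:order} and~\ref{T:window}.
\end{IEEEproof}

The gate belongs to $\Pi_\ell$. Hence, for $\kappa<\infty$, large $T$, and $\alpha\le T^{s-1}$, a window of length $\Theta(\log T)$ is necessary and sufficient for order optimality within the classes $\Pi_k$.

\subsection{The Exact Constant for Two-State Scenes}

Consider a two-state scene with $\kappa<\infty$. Let $A_1,A_2,\dots$ be independent copies of $A=\rho P_1(F)/P_0(F)$ with $F\sim P_0$, so that $\E A=\rho$ and $\E A^\kappa=1$. Define
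\[
M=\sup_{n\ge0}A_1\cdots A_n,\qquad X_\infty=\sum_{n\ge1}A_1\cdots A_n,
\]
where the empty product is one. Assume that $\ln A$ is \emph{non-arithmetic}, that is, its support lies in no set $d\mathbb Z$. Cram\'er's estimate for the maximum of a random walk \cite[Ch.~XII]{Feller} then states that $y^\kappa\PP(M>y)\to c_M\in(0,\infty)$ as $y\to\infty$. Put
\begin{equation}
m=\E M,\qquad B=\frac{c_M}{\gamma}\,\E\big[(1+X_\infty)^\kappa-X_\infty^\kappa\big].
\end{equation}
Both are finite and positive.

\begin{thm}\label{T:exact}
For such a scene, let $T\to\infty$ with $\alpha T^{1-s}\to0$. Then
\begin{equation}
J^*=(1+o(1))\,\frac{\rho\,m}{B^{1/\kappa}}\cdot\frac{T^s}{\alpha}.
\end{equation}
For every $\epsilon>0$ there is an integer $K$ such that, for all large $T$, the gate with $x=(BT)^{1/\kappa}$ and $D=KT$ has $J\le(1+\epsilon)J^*$. The fraction of time for which it occupies the channel is within $\epsilon$ of $s$.
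\end{thm}
\begin{IEEEproof}
See Appendix~\ref{A:exact}.
\end{IEEEproof}

This gate uses neither the age nor $\alpha$.

\subsection{Several Cameras on One Channel}

Let $N$ cameras with independent scenes share the channel. Their models come from a fixed finite family in which every $\kappa$ is finite, and constants now depend only on that family. Camera $i$ has onset probability $\alpha_i\le1/2$, exponent $s_i$, and average TAoI $J_i$. Put $\Psi_i(d)=d+d^{s_i}/\alpha_i$.

\begin{thm}\label{T:network}
(a) For every relaxed policy, there are $d_i\in[T,\infty]$ with $\sum_iT/d_i\le1$ and $J_i\ge c\Psi_i(d_i)$ for all $i$.

(b) For any finite $d_i>0$ with $\sum_iT/d_i\le1$, a periodic schedule achieves $J_i\le C\Psi_i(d_i)$ for all $i$. Each camera screens causally in every slot and stores at most one waiting frame.

(c) If $s_i=s$ for all $i$, the infimum of $\sum_i\omega_iJ_i$ with positive weights, over either kind of policy, is of order
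\begin{equation}\label{E:net}
T\Big(\sum_i\sqrt{\omega_i}\Big)^2+T^s\Big(\sum_i(\omega_i/\alpha_i)^{\frac1{1+s}}\Big)^{1+s}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{A:network}.
\end{IEEEproof}

The first term in \eqref{E:net} is the square-root law of AoI scheduling \cite{Kadota}. When the second term dominates, channel shares proportional to $(\omega_i/\alpha_i)^{1/(1+s)}$ minimize that term. For identical cameras, the mean TAoI is of order $NT+(NT)^s/\alpha$. It grows sublinearly in $N$ until $NT$ reaches order $\alpha^{-\kappa}$.

\section{Numerical Examples}

Take a two-state scene and the binary pre-classifier of \cite{Gan1}, with positive false-alarm and miss probabilities $p_A,p_B$ and $p_A+p_B<1$. Then $\kappa<\infty$ exactly when $\rho(1-p_B)>p_A$, and \eqref{E:renyi} becomes
\begin{equation}\label{E:binary}
\rho^\kappa\big[(1-p_B)^\kappa p_A^{1-\kappa}+p_B^\kappa(1-p_A)^{1-\kappa}\big]=1 .
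\end{equation}
Table~\ref{tab} lists rounded exponents obtained from \eqref{E:binary} for the error probabilities used in \cite{Gan1}. A mean episode of two frames already lowers the exponent from one to about one third.

\begin{table}[t]
\centering
\caption{Exponent for $p_A=p_B=0.1$}\label{tab}
\begin{tabular}{lccccc}
\toprule
Persistence $\rho$&$\le1/9$&0.2&0.5&0.8&0.9\\
Mean episode length&$\le1.125$&1.25&2&5&10\\
\midrule
Exponent $s$&1&0.74&0.34&0.12&0.058\\
\bottomrule
\end{tabular}
\end{table}

The sum $p_A+p_B$ does not determine the exponent. At $\rho=0.5$, the pairs $(p_A,p_B)=(0.01,0.19)$, $(0.1,0.1)$, and $(0.19,0.01)$ give $s\approx0.19$, $0.34$, and $0.42$.

\section{Conclusions}

For finite hidden Markov scenes with positive probabilities and unbounded evidence, we showed that the minimum TAoI is of order $T+T^s/\alpha$, even with buffering and look-ahead. The exponent identifies the property of a pre-classifier that governs this scaling, and it also governs channel sharing among independent cameras. We obtained the exact constant only for causal policies in non-arithmetic two-state scenes with $T\to\infty$ and $\alpha T^{1-s}\to0$. The constants for larger state spaces and for $\alpha T^{1-s}\asymp1$ remain open.

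\appendices

\section{Proof of Lemma \ref{L:basic}}\label{A:basic}

All entries of the four blocks are positive. Apart from the explicit factors $\alpha$ and $1-\alpha$, changing the state from which a word is started therefore changes its probability by a bounded factor. This proves (b) and the product estimates for $u$ and $v$.

It follows that $\Phi_{k+k'}(r)\asymp\Phi_k(r)\Phi_{k'}(r)$. Fekete's lemma, applied to the submultiplicative sequence $C\Phi_k$ and the supermultiplicative sequence $c\Phi_k$, gives the limit $\psi$ and $\Phi_k(r)\asymp e^{k\psi(r)}$. The function $\psi$ is finite and convex, and $\psi(0)=0$. Also $\psi(1)<0$, since each row of $Q_{11}$ sums to less than one. Hence $\kappa>1$, $\psi<0$ on $(0,\kappa)$, and $\psi(\kappa)=0$ if $\kappa$ is finite.

If $\Lambda$ is bounded, then $\psi\le0$ everywhere. Otherwise, the product estimates give a word $w$ whose $j$-fold repetition has evidence at least $2^j$. Its $u$-probability decays at most exponentially in $j$, so $\psi(r)>0$ for large $r$.

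For (c), sum the second estimate of (b) over words and use $\sum_k\Phi_k(1)<\infty$.

\section{Proofs of Lemmas \ref{L:words} and \ref{L:tails}}\label{A:tails}

\emph{Lemma~\ref{L:words}.} Put $\mu(w)=v(w)\Lambda(w)^\gamma$. Then $\mu(ww')\asymp\mu(w)\mu(w')$, and the words of any fixed length $k$ have total mass $\Phi_k(\kappa)\asymp1$. Consequently,
\begin{equation}\label{E:prefix}
\sum_{\substack{w\in\mathcal W_x\\|w|\le k}}\mu(w)\asymp
\sum_{\substack{|w|=k,\ w\text{ has a}\\\text{prefix in }\mathcal W_x}}\mu(w)\le C .
\end{equation}
Thus $\sum_{w\in\mathcal W_x}v(w)\le Cx^{-\gamma}$. Every word with evidence at least $x$ has a prefix in $\mathcal W_x$, and $\sum_wv(w)<\infty$. Hence
\begin{equation}\label{E:weak}
\sum_{w:\Lambda(w)\ge x}v(w)\le Cx^{-\gamma},
\end{equation}
which also holds trivially for $x\le1$.

Choose $\theta\in(0,1)$ with $\theta^{-\gamma}e^{\psi(1)}<1$. If $\Gamma(w)\ge x$, some factorization has $\Lambda(w'')\ge(1-\theta)^2\theta^{|w'|+|w'''|}x$. By \eqref{E:weak}, the sum in (a) is at most
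\[
C\sum_{i,j\ge0}\Phi_i(1)\Phi_j(1)(\theta^{i+j}x)^{-\gamma}\le Cx^{-\gamma}.
\]

For (b), the words of length $\ell$ with no prefix in $\mathcal W_x$ have $\mu$-mass at most $x^\gamma\Phi_\ell(1)$. For large $K_0$ this is below $\Phi_\ell(\kappa)/2$, and $e^{\ell\psi(1)}\le x^{-\kappa}$. So the left side of \eqref{E:prefix} with $k=\ell$ is at least $c$. Since $\Lambda\le Cx$ on $\mathcal W_x$, (b) follows.

\emph{Lemma~\ref{L:tails}.} Fix $r\in(\max\{1,\gamma\},\kappa)$. Put $W_a^-=1+S^\circ_{a-1}$ and
\[
W_b^+=1+\sum_{i\ge1}\Lambda(F_{(b,b+i]})\ind\{Y=0\text{ on }(b,b+i]\}.
\]
By Lemma~\ref{L:basic} and Minkowski's inequality, the $L^r$ norm of $W_a^-$ is at most $1+C\sum_i\Phi_i(r)^{1/r}\le C$. The same holds for $W_b^+$ given $\G_b$. Both laws are therefore stochastically dominated by a fixed variable $\xi\ge1$ with tail $\min\{1,Cy^{-r}\}$, and $\E\xi^\gamma<\infty$. Let $\xi'$ be an independent copy.

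Splitting each interval at $a$ and $b$ gives $W([a,b])\le CW_a^-\Gamma(F_{[a,b]})W_b^+$. Condition on $\G_b$ and then on $\G_{a-1}$. The probability in \eqref{E:vis} is at most
\[
C\alpha\sum_wv(w)\,\PP(C\xi\xi'\Gamma(w)\ge x)\le C\alpha x^{-\gamma},
\]
by Lemma~\ref{L:words}(a) applied given $\xi,\xi'$.

If $Y=0$ on $[a,t]$, then $S_t^\circ\le CW_a^-\Gamma(F_{[a,t]})$. Expanding $S^\circ_t$ and using $u\Lambda=v$, we obtain
\begin{align*}
x\PP(S_t^\circ\ge x)&\le\E[S_t^\circ;\,S_t^\circ\ge x]\\
&\le C\sum_wv(w)\,\PP(C\xi\Gamma(w)\ge x)\le Cx^{-\gamma}.
\end{align*}
This is \eqref{E:fa}.

\section{Proof of Lemma \ref{L:converse}}\label{A:converse}

Since $\PP(H)\le\E R$, we may assume $\alpha x\le1$. The event $Y_{t-n}=1$ has probability at most $C\alpha$. By Lemmas~\ref{L:basic} and~\ref{L:tails}, the probability that the window contains the start of an episode $I$ with $|I|>1/\alpha$ or $W(I)\ge x$ is at most
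\[
C\alpha n\,(e^{\psi(1)x}+x^{-\gamma})\le C\alpha nx^{-\gamma}.
\]

It remains to treat intervals $I=[a,b]$ with $a\in(t-n,t]$ and $|I|\le1/\alpha$. Let $E_I$ be the event that $I$ is an episode, and let $O_I$ be the event that $Y=0$ on $[a-1,b+1]$. Let $\mathcal H_I$ be generated by the seed, all outputs, and the states outside $I$.

Given $\mathcal H_I$, the probability of a state path on $I$ is proportional to its product of transition and output probabilities, including the two boundary transitions. When $Y_{a-1}=Y_{b+1}=0$, the all-target paths have total weight of order $\alpha v(F_I)$. The all-background paths have total weight of order $(1-\alpha)^{|I|+1}u(F_I)\asymp u(F_I)$. Therefore
\begin{equation}\label{E:swap}
\PP(E_I\mid\mathcal H_I)\le C\alpha\Lambda(F_I)\,\PP(O_I\mid\mathcal H_I).
\end{equation}

Let $H_I$ be the event that $W(I)<x$ and that the policy starts sending some frame of $I$ by slot $t$. Until it first selects such a frame, the policy has seen no label in $I$. Also, $W(I)$ does not involve the labels in $I$. Hence $H_I\in\mathcal H_I$, and \eqref{E:swap} gives
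\begin{equation}\label{E:sumI}
\sum_I\PP(E_I\cap H_I)\le C\alpha\,\E\sum_I\Lambda(F_I)\ind_{O_I\cap H_I}.
\end{equation}
Every interval counted on the right contains one of the at most $R$ frames sent in the window. Fix such a frame, and let $I_0$ be one counted interval containing it. Every counted interval containing that frame is all background and meets $I_0$, so it contributes to $W(I_0)<x$. The right side of \eqref{E:sumI} is thus at most $C\alpha x\,\E R$. Adding the three bounds proves the lemma.

\section{Proof of Lemma \ref{L:gate}}\label{A:gate}

The intervals in $S'_t$ that meet exactly one episode all meet the same episode $I$, so they contribute at most $W(I)$. By \eqref{E:vis}, their contribution reaches $y/2$ for some $t\le n$ with probability at most $Cn\alpha y^{-\gamma}$.

Next, fix an interval $I$ with $|I|\le\ell$. There are at most $(\ell+1)^{2k}/(2k)!$ label patterns on $I$ with $k$ target runs. For each pattern, split $F_I$ into runs and apply Lemma~\ref{L:basic}. In the expectation of $\Lambda(F_I)^\gamma$ on that pattern, a background run of length $j$ contributes at most $C\Phi_j(\gamma)\le C$. A target run contributes at most $C\alpha\Phi_j(\kappa)\le C\alpha$; for a run at the start of $I$ this uses Lemma~\ref{L:basic}(c). Since $\alpha\ell^2\le C$, summing over $k\ge2$ yields
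\[
\E[\Lambda(F_I)^\gamma;\ I\text{ meets at least two episodes}]\le C\alpha^2\ell^4 .
\]
By Markov's inequality, one of the at most $n\ell$ such terms reaches $y/(2\ell)$ with probability at most $Cn\alpha^2\ell^{5+\gamma}y^{-\gamma}$. As $\alpha\ell^{5+\gamma}\le C$, this proves \eqref{E:Sprime}.

Every row of the transition matrix dominates a constant multiple of the row of $z_0$. For the success probability, we may therefore assume $Z_0=z_0$. Suppose that $\tau\ge a$, $Y_{a-1}=0$, and an episode starting at $a$ begins with a word of $\mathcal W_x$ of length at most $\ell$. The gate stops by the end of this word, so it selects a frame of that episode. These events are disjoint for distinct $a$. Lemmas~\ref{L:basic}(b) and~\ref{L:words}(b) give
\begin{equation}\label{E:succ}
\PP(Y_\tau=1)\ge c\alpha x^{-\gamma}\sum_{a=1}^D\PP(\tau\ge a,\,Y_{a-1}=0).
\end{equation}
The first term of the sum is one, which suffices for bounded $x$. By \eqref{E:fa}, \eqref{E:Sprime}, and $\alpha\le1/x$, the $a$th term is at least $1-C/x-Cax^{-\kappa}$. For large $x$ it exceeds $1/2$ whenever $a\le cx^\kappa$. In both cases the sum is at least $c\min\{D,x^\kappa\}$.

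\section{Proofs of Theorems \ref{T:order} and \ref{T:window}}\label{A:order}

\emph{Theorem~\ref{T:order}.} The probability in (a) vanishes for $n\le T$. For $n>T$, we have $\{\Delta_t<n\}\subset H$ and $R\le2n/T$. Lemma~\ref{L:converse} with $x=T^{1/\kappa}$ gives $\PP(\Delta_t<n)\le C\alpha nT^{-s}$. The probability is also at most $n/T$, which proves (a). Taking $n$ to be a small multiple of $\Psi$ gives $J^+\ge c\Psi$.

For (b), Lemma~\ref{L:gate} shows that each round succeeds with conditional probability at least $p=c\min\{1,\alpha T^{1/\kappa}\}$. A round and its transmission last fewer than $2T$ slots. If $\Delta_t>n$, at least $n/(2T)-2$ consecutive rounds starting after slot $t-n$ have failed. Since $T/p\asymp\Psi$, (b) follows. Summing over $n$ gives $J^*\le C\Psi$.

Now let $\kappa=\infty$ and fix a finite $\kappa'>1$. Since $\sum_k\Phi_k(\kappa')<\infty$, Markov's inequality gives \eqref{E:weak} with $\gamma=\kappa'-1$. The proofs of Lemma~\ref{L:words}(a), of \eqref{E:vis}, and of Lemma~\ref{L:converse} then apply with $\kappa'$ in place of $\kappa$. This gives the lower bound. Always transmitting succeeds with conditional probability at least $c\alpha$ every $T$ slots, which gives the upper bound.

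\emph{Theorem~\ref{T:window}.} Fix $a>k$ and $j\ge0$. Let $\mathcal D$ be the event that, if no transmission were to start in $[a-k,a+j-1]$, the channel would be free in slot $a+j$ and the rule would accept at least one output window there. By the definition of $\Pi_k$, $\mathcal D\in\G_{a-k-1}$. On $\mathcal D$, the outputs spell an accepted window with conditional probability at least $c^k$. Hence $\PP(\mathcal D)\le C^kp_{a,j}$, where $p_{a,j}$ is the probability that some transmission starts in $[a-k,a+j]$.

Suppose that an episode starts at $a$ and that the first of its frames to be sent is $a+j$. Then either $\mathcal D$ occurs or a transmission started in $[a-k,a-1]$. Both events belong to $\G_{a-1}$. By Lemma~\ref{L:basic}(c), the supposed event has probability at most $C^k\alpha e^{j\psi(1)}p_{a,j}$.

Over a window of length $n\ge T$, we have $\sum_ap_{a,j}\le C(k+j+1)^2n/T$. Sum over $j$, add $\PP(Y_{t-n}=1)$, and enlarge $C$. For large $t$ this gives $\PP(\Delta_t<n)\le C^k\alpha n/T$, and the theorem follows as above.

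\section{Proof of Theorem \ref{T:exact}}\label{A:exact}

Throughout, $\ell=\lceil K_0\ln x\rceil$, and $r\in(\max\{1,\gamma\},\kappa)$ is fixed. Set
\[
x=(BT)^{1/\kappa},\qquad \nu=\frac{\alpha x}{\rho mT}.
\]
We have $\alpha x\to0$ and $\nu T\to0$, and we must prove $\nu J^*\to1$. The integer $K$ is fixed while $T\to\infty$. Constants $C$ do not depend on $K$.

\subsection{Reduction to a Background Sequence}

Generate i.i.d.\ outputs $F_t^0\sim P_0$ independently of the labels, and let $F_t=F_t^0$ whenever $Y_t=0$. Include $F^0_1,\dots,F^0_t$ in $\G_t$. Put $A_t=\rho P_1(F_t^0)/P_0(F_t^0)$ and
\[
X_0=0,\qquad X_t=A_t(1+X_{t-1}).
\]
Let $\tilde S_t$ be the sum \eqref{E:S} restricted to those $k$ for which $Y=0$ on $[t-k,t]$. Then $\tilde S_t\le S_t$ and $\tilde S_t\le S^\circ_t\le X_t$.

For $I=[a,t]$ and any event $\mathcal D$ determined by $\G_{a-1}$ and $F_I$, comparing path probabilities gives
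\begin{multline}\label{E:id}
\PP(\mathcal D,\ Y_{a-1}=0,\ Y=1\text{ on }I)\\
=\frac{\alpha}{\rho(1-\alpha)^{|I|}}\,\E[\Lambda(F_I);\ \mathcal D,\ Y=0\text{ on }[a-1,t]].
\end{multline}

\subsection{A Potential Function}

Following \cite{DLT}, let $V(z)=\E(zM-1)^+$. It is increasing and satisfies $mz-1\le V(z)\le mz$, with $V(z)=mz-1$ for $z\ge1$. In law, $M=\max\{1,AM'\}$ for an independent copy $M'$. Hence
\[
\delta(z):=V(z)-\E V(zA)\in[0,(z-1)^+].
\]
Put $g_x(z)=x^\kappa[V((1+z)/x)-V(z/x)]$. For a bounded stopping time $\tau$, summing the one-step drifts gives
\begin{equation}\label{E:dynkin}
\E V\Big(\frac{X_\tau}x\Big)=\E\sum_{t=0}^{\tau-1}\Big[\frac{g_x(X_t)}{x^\kappa}-\delta\Big(\frac{1+X_t}x\Big)\Big].
\end{equation}
We claim that, for every $\epsilon>0$, all large $x$, and all bounded $\tau$,
\begin{equation}\label{E:erg}
\Big|\E\sum_{t=0}^{\tau-1}g_x(X_t)-B\,\E\tau\Big|\le\epsilon\,\E\tau+C_\epsilon .
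\end{equation}

The martingale $(A_1\cdots A_n)^\kappa$ gives $\PP(M>y)\le y^{-\kappa}$. Thus $V'(z)=\E[M;M>1/z]\le(\kappa/\gamma)z^\gamma$ almost everywhere. By Cram\'er's estimate, $\E[M;M>1/z]\sim c_M(\kappa/\gamma)z^\gamma$ as $z\to0$. Therefore $0\le g_x(z)\le C(1+z)^\gamma$, and $g_x$ converges locally uniformly to
\[
g(z)=(c_M/\gamma)[(1+z)^\kappa-z^\kappa].
\]
Note that $\E X_\infty^r<\infty$ by Minkowski's inequality, and $B=\E g(X_\infty)$. For large $z_\epsilon$, the bounded Lipschitz function $h(z)=g(\min\{z,z_\epsilon\})$ is within $\epsilon(1+z^r)$ of $g$ and of $g_x$ for all large $x$.

Since $\E A^r<1$, we have $\E[X_{t+1}^r\mid\G_t]\le(1-c)X_t^r+C$. Hence
\begin{equation}\label{E:lyap}
\E X_\tau^r+c\,\E\sum_{t=0}^{\tau-1}X_t^r\le C\,\E\tau .
\end{equation}
So replacing $g_x$ by $h$, and $B$ by $\bar h=\E h(X_\infty)$, changes the left side of \eqref{E:erg} by at most $C\epsilon\,\E\tau$.

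The law of $X_\infty$ is stationary for the recursion. Two copies driven by the same $A_t$ approach each other in mean at rate $\rho^n$. Thus $\phi(z)=\sum_{n\ge0}(\E[h(X_n)\mid X_0=z]-\bar h)$ satisfies $|\phi(z)|\le C_\epsilon(1+z)$, and
\[
\E\sum_{t=0}^{\tau-1}(h(X_t)-\bar h)=\phi(0)-\E\phi(X_\tau).
\]
By \eqref{E:lyap}, the absolute value is at most $C_\epsilon(1+(\E\tau)^{1/r})\le\epsilon\,\E\tau+C'_\epsilon$. Rescaling $\epsilon$ proves \eqref{E:erg}.

Apply \eqref{E:dynkin} and \eqref{E:erg} at scale $\lambda x$ for fixed $\lambda>0$, and use $V(z)\ge mz-1$. Uniformly over bounded stopping times,
\begin{equation}\label{E:upper}
\frac mx\,\E X_\tau\le(1+o(1))\Big(\lambda+\lambda^{-\gamma}\frac{\E\tau}T\Big).
\end{equation}

\subsection{Converse}

Fix a causal policy and a block of $KT$ slots, numbered from one. Condition on the past with $Y_0=0$. Let $\tau_1<\tau_2<\cdots$ be the transmission starts in the block, with $\tau_i=\infty$ if there is no $i$th start.

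An episode longer than $\ell$ starts in the block with probability at most $KT\alpha\rho^\ell=o(\nu T)$. For $I=[a,t]$ with $|I|\le\ell<T$, the event that a transmission starts at $t$ is determined by $\G_{a-1}$ and $F_I$, because an earlier start in $I$ excludes it. By \eqref{E:id} and $\alpha\ell\to0$, a target is sent in the block with probability at most
\begin{equation}\label{E:block}
o(\nu T)+(1+o(1))\frac\alpha\rho\,\E\sum_{i:\tau_i<\infty}\tilde S_{\tau_i}.
\end{equation}

Put $\sigma_1=0$ and $\sigma_i=\tau_{i-1}+T-\ell$. The value $\tilde S_{\tau_i}$ is at most the value at $\tau_i$ of the recursion $X$ restarted from zero at $\sigma_i$. For each $i$ with $\sigma_i<KT$, apply \eqref{E:upper} with $\lambda=1$, conditionally on $\G_{\sigma_i}$, to the stopping time $\min\{\tau_i,KT\}$. There are at most $K+1$ such indices, and telescoping gives
\[
\sum_{i:\sigma_i<KT}\big(T+\min\{\tau_i,KT\}-\sigma_i\big)\le(K+1)T+K\ell .
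\]
Thus \eqref{E:block} is at most $\bar p=(1+o(1))(K+1)\nu T$, uniformly over policies and pasts.

Let $q_j$ be the probability that no target is sent in the first $j$ of a sequence of consecutive blocks. Lemma~\ref{L:basic}(c) gives $q_{j+1}\ge(1-\bar p)(q_j-C\alpha)$, so $q_j\ge(1-\bar p)^j-C\alpha j$. Applied to $j$ blocks ending at slot $t$, this bounds $\PP(\Delta_t\ge jKT)$ from below. Sum over $1\le j\le K/\bar p$, and note that $\bar p\to0$ and $\alpha/\bar p\to0$. For large $t$,
\[
\E\Delta_t\ge\frac{KT}{\bar p}\,(1-e^{-K}-o(1)).
\]
Letting $T\to\infty$ and then $K\to\infty$ yields $\liminf\nu J^*\ge1$.

\subsection{Achievability and Channel Use}

Consider one round of the gate with $D=KT$ and $Y_0=0$. Fix a small $\epsilon>0$. We first show that, with probability tending to one,
\begin{equation}\label{E:good}
S_t'\le\epsilon x\ \text{ and }\ X_t-\tilde S_t\le\epsilon x\quad\text{for all }t\le D .
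\end{equation}
By \eqref{E:Sprime}, the first condition fails with probability $O(\alpha x)$. The terms of $X_t$ with more than $\ell$ factors have total mean at most $C\rho^\ell\le Cx^{-\kappa}$. Any other term is missing from $\tilde S_t$ only if $[t-\ell,t]$ contains a target. That event has probability at most $C\alpha\ell$ and is independent of $X_t$, and $\E X_t^r\le C$. A union bound shows that the second condition fails with probability $O(x^{-1}+\alpha\ell x^{\kappa-r})=o(1)$.

On \eqref{E:good} we have $|S_t-X_t|\le\epsilon x$. Let $\sigma$ be the minimum of $\tau$ and the first time at which $X_t\ge(1+\epsilon)x$. Then $X_\sigma\le Cx$ always, and $\sigma=\tau$ on \eqref{E:good}.

Apply \eqref{E:dynkin} to $\sigma$. A term involving $\delta$ is nonzero only if $1+X_t>x$, and it is then at most $2\epsilon$. The largest value of $A$ exceeds $1+\epsilon$ for small $\epsilon$, so each such step is followed by stopping with probability at least $c$. The expected total of these terms is at most $C\epsilon$. With $\eta=\E\tau/T$, \eqref{E:erg} gives
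\[
\E V(X_\sigma/x)\ge\eta-C\epsilon-o(1).
\]
Hence $\eta\le C$ and $\PP(\tau=D)\le C/K$. If \eqref{E:good} holds and $\tau<D$, then $X_\tau\ge(1-\epsilon)x$, and
\[
V(X_\tau/x)\le V(X_\tau/x+\epsilon)\le m\tilde S_\tau/x-1+2m\epsilon .
\]
If $\tau=D$, use $V(z)\le mz$ instead. Since $\epsilon$ is arbitrary,
\begin{equation}\label{E:lower}
\frac mx\,\E\tilde S_\tau\ge1+\eta-C/K-o(1).
\end{equation}
Summing \eqref{E:id} with $\mathcal D=\{\tau=t\}$ now gives
\[
\PP(Y_\tau=1)\ge\frac\alpha\rho\,\E\tilde S_\tau\ge(1-C/K-o(1))\,\nu(T+\E\tau).
\]

Given the history up to the previously sent frame, the slot preceding a round is background with probability at least $1-C\alpha-\rho^{T-1}=1-o(1)$. Let $L\le(K+1)T$ be the length of a round together with its transmission. Its conditional mean is $(1+o(1))(T+\E\tau)$. Put $\nu'=(1-C'/K)\nu$ for a large constant $C'$, with $K>C'$. Since $\nu T\to0$, for large $T$ we have
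\[
\E[e^{\nu'L}\ind\{\text{the round fails}\}\mid\text{history}]\le1 .
\]
The product of these factors over consecutive rounds is a nonnegative supermartingale. Its maximal inequality, applied from the first round after slot $t-n$, gives
\[
\PP(\Delta_t>n)\le\exp\{-\nu'(n-3(K+1)T)\}.
\]
Thus $J\le(1+o(1))/\nu'$. Letting $K\to\infty$ matches the converse.

Finally, \eqref{E:upper}, \eqref{E:lower}, and $\tilde S_\tau\le X_\tau$ imply
\[
1+\eta-C/K\le\lambda+\lambda^{-\gamma}\eta+o(1).
\]
Taking $\lambda=1\pm K^{-1/2}$ gives $|1-\gamma\eta|\le CK^{-1/2}+o(1)$. The busy fraction is $1/(1+\eta)+o(1)$, which tends to $\gamma/(1+\gamma)=s$ as $T$ and then $K$ grow.

\section{Proof of Theorem \ref{T:network}}\label{A:network}

(a) Choose a sequence of horizons along which the expected number of transmissions per slot of each camera converges, to $f_i$ say. Then $\sum_if_i\le1/T$. Put $d_i=1/f_i$, and let $\beta_i(n)$ be the upper limit of the time average of $\PP(\Delta_{i,t}<n)$ along these horizons. We have $J_i\ge n(1-\beta_i(n))$ and $\beta_i(n)\le nf_i$. Hence $J_i\ge cd_i$, which also settles the case $f_i=0$.

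Treat the other cameras' scenes and outputs as part of the seed. Averaging Lemma~\ref{L:converse} over $t$ with $x=d_i^{1/\kappa_i}$ gives
\[
\beta_i(n)\le C\alpha_i(1+nd_i^{-s_i}).
\]
If $\alpha_i$ is below a small constant, this yields $J_i\ge cd_i^{s_i}/\alpha_i$. Otherwise that bound already follows from $J_i\ge cd_i$.

(b) We use power-of-two rounding, which is standard in periodic scheduling \cite{BarNoy}. Round $d_i/T$ up to a power of two, obtaining periods $D_i\in[d_i,2d_i)$. Since $\sum_iT/D_i\le1$, Kraft's inequality provides disjoint periodic turns of $T$ slots with these periods.

In the $D_i$ slots before each of its turns, camera $i$ runs one round of the gate with timeout $D_i$ and threshold $\max\{2,\min\{1/\alpha_i,D_i^{1/\kappa_i}\}\}$. It stores the selected frame and sends it in that turn. By Lemma~\ref{L:gate}, each turn succeeds with conditional probability at least $p_i=c\min\{1,\alpha_iD_i^{1/\kappa_i}\}$. Therefore $J_i\le CD_i/p_i\le C\Psi_i(d_i)$.

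(c) Write $y_i=T/d_i$, so that $\sum_iy_i\le1$. By H\"older's inequality, the minima of $\sum_i\omega_iT/y_i$ and of $\sum_i(\omega_i/\alpha_i)(T/y_i)^s$ are the two terms of \eqref{E:net}. The average of the two minimizers is within a factor of two of both minima. Parts (a) and (b) complete the proof.

\end{document}
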